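# LOWER BOUNDS FOR PSEUDO LIKELIHOOD ESTIMATION OF DENSITIES WITH ZEROS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized pseudo likelihood fits a multivariate density using univariate integrals only. Its known convergence rates are for densities bounded away from zero, and we show that without this restriction even consistency can fail. Take pairwise tensor-product cubic splines with fixed term weights and a uniform reference density. Suppose the true density is continuous, is positive on the edges of the cube, and has a bivariate marginal that vanishes on an open set. Then the total variation error is bounded below over all samples and all values of the smoothing parameter, and cross-validation sends the Kullback-Leibler loss to infinity. For one smooth density the lower bound also holds over all term weights. For another, with a single zero, the cross-validated loss is unbounded. A different fixed penalty is no cure: in dimension two or more, for every continuous universal kernel and every positive continuous reference density, some smooth density makes the optimally tuned error asymptotically as close to its maximum as one likes. In dimension one, optimally tuned linear splines with a uniform reference density are consistent for all continuous densities.

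*Key words and phrases:* Cross-validation, inconsistency, maximum principle, obstacle problem, pseudo likelihood, reproducing kernel.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathcal X=[0,1]^d$. When $d$ is large, it is common to model the log density by main effects and two-way interactions. One may fit such a model by minimizing the penalized likelihood

$$-\frac1n\sum_{i=1}^n\eta(X_i)+\log\int e^{\eta}+\frac\lambda2J(\eta),\tag{1.1}$$

with $J$ a quadratic roughness penalty; see Silverman (1982) and Gu and Qiu (1993). To dispense with the integral of $e^\eta$, Jeon and Lin (2006) introduced the penalized pseudo likelihood

$$\frac1n\sum_{i=1}^ne^{-\eta(X_i)}+\int\eta\rho+\frac\lambda2J(\eta).\tag{1.2}$$

Here $\rho$ is a reference density, usually a product of marginal estimates, and the minimizer $\hat\eta_\lambda$ yields the density estimate $\hat p_\lambda\propto e^{\hat\eta_\lambda}\rho$. Gu, Jeon and Lin (2013) supplied a cross-validation score, a projection diagnostic for model terms, and convergence rates of the same order as those of (1.1).

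Their theory takes $\log(p/\rho)$ to be a member of a reproducing kernel Hilbert space, hence bounded. Multivariate densities often have zeros, however, since some combinations of values cannot occur, and such holes may be invisible in the marginals. Holes do not affect the consistency of (1.1), and one might expect them merely to slow (1.2) down. Our purpose is to show that they do much more.

We obtain three kinds of lower bounds.

1. For pairwise cubic splines with fixed term weights and uniform $\rho$, every hole in a bivariate marginal is fatal, provided $p$ is continuous and positive on the edges of the cube. No sample and no $\lambda$ bring the estimate close to $p$, and the cross-validated Kullback-Leibler loss tends to infinity (Theorems 1–4).
2. For one smooth density with uniform marginals, the lower bound persists when all term weights are tuned as well (Theorem 5). With fixed weights, a single zero can make the optimally tuned estimate converge arbitrarily slowly (Corollary 2).
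3. For $d\ge2$, every fixed penalty with a continuous universal kernel fails for some smooth density, whichever positive continuous $\rho$ is used (Theorem 6). This is false for $d=1$ (Proposition 1).

The term $\int\eta\rho$ acts like the weight of a stiff plate that is held up only at the data. Over a hole the plate sags by an amount of order $1/\lambda$, and the sag levers it up elsewhere by the same order. After exponentiation, the raised part takes nearly all the probability.

Up to sign, (1.2) is also the variational criterion for density ratios of Nguyen, Wainwright and Jordan (2010). Glaser, Arbel and Gretton (2021) used its optimal value as a divergence between possibly singular measures, and found the limit as $\lambda\to0$ when the log ratio lies in the Hilbert space. Parametric versions were analyzed by Shah, Shah and Wornell (2021) and Bach (2026). To our knowledge, the failure described here has not been established before. Theorem 6 rests on the signs of kernel quadrature weights. Karvonen, Kanagawa and Särkkä (2019) studied these, mainly in one dimension, and Matheron (1986) studied the related question for kriging weights.

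Section 2 fixes the notation. Section 3 reduces the lower bounds to a property of the support, and Section 4 treats cross-validation. The property is verified for cubic splines in Section 5 and for general penalties in Section 6. Section 7 gives examples and a comparison with (1.1), and Section 8 discusses the scope of the results.

## 2. Preliminaries

Topological terms are relative to $\mathcal X$. We write $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $\mathrm{KL}(p,q)=\int p\log(p/q)$, and we identify densities with measures. The empirical measure is $P_n$.

### 2.1. Function spaces

The following is in force throughout.

**Assumption A.1** The density $\rho$ is continuous and positive. The space is $\mathcal H=\mathcal N\oplus\mathcal H_J$, where the null space $\mathcal N$ of $J$ is a finite-dimensional space of polynomials containing the constants. On $\mathcal H_J$, $J$ is a squared Hilbert norm with a continuous reproducing kernel $R$.

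Let $\|\cdot\|$ be the norm of $\mathcal H$. A bounded sequence in $\mathcal H$ has a subsequence converging both weakly and uniformly. We call the penalty *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. For a signed measure $\nu$, put $R\nu=\int R(\cdot,y)\nu(dy)$. Weak convergence of $\nu_k$ implies uniform convergence of $R\nu_k$.

Let $k_r=B_r/r!$, with $B_r$ the Bernoulli polynomials, and let $R_1(s,t)=k_2(s)k_2(t)-k_4(|s-t|)$. The *pairwise cubic spline* has $\mathcal N$ spanned by $1$, the $k_1(x_j)$, and the $k_1(x_j)k_1(x_l)$ with $j<l$. Its kernel is

$$R(x,y)=\sum_j\theta_jR_1(x_j,y_j)+\sum_{j\ne l}\theta'_{jl}R_1(x_j,y_j)k_1(x_l)k_1(y_l)+\sum_{j<l}\theta_{jl}R_1(x_j,y_j)R_1(x_l,y_l).\tag{2.1}$$

The term weights $\theta$ are positive, and they are held fixed unless we say otherwise.

Minimization is over $\mathcal H$ by default. For computation, Gu, Jeon and Lin (2013) used $\mathcal H^*=\mathcal N\oplus\mathrm{span}\{R(Z_j,\cdot)\}$, with knots $Z_j$ taken from the sample. Whenever $\mathcal H^*$ is mentioned, we assume that the knots become dense in the support. This holds almost surely for their random subsets of size $10n^{2/9}$.

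### 2.2. Existence and stationarity

Existence depends on a condition on a closed set $S$.

**Assumption A.2** If $\phi\in\mathcal N$ is nonzero and $\phi\ge0$ on $S$, then $\int\phi\rho>0$.

This holds for $S=\mathcal X$. By compactness of the unit sphere of $\mathcal N$, it passes to sufficiently dense subsets of $S$ and survives small $L_1$ changes in $\rho$. It implies that no nonzero $\phi\in\mathcal N$ vanishes on $S$. For the pairwise cubic spline it holds whenever $S$ contains the vertices of the cube, as $\phi$ is multilinear.

We use A.2 in the following form. If $\|f_k\|\to\infty$ and $J(f_k)=o(\|f_k\|^2)$, then along a subsequence

$$f_k/\|f_k\|\to\phi\in\mathcal N\ \text{ uniformly, where }\ \int\phi\rho>0\ \text{ or }\ \min_S\phi<0.\tag{2.2}$$

If the set of sample points satisfies A.2, then (2.2) shows that the sublevel sets of (1.2) are bounded. The criterion is also strictly convex, so it has a unique minimizer for each $\lambda$. Thus the estimate exists for all large $n$, almost surely, when the support of $p$ satisfies A.2.

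Put $\hat\mu=e^{-\hat\eta_\lambda}P_n$. Differentiation of (1.2) gives

$$\lambda J(\hat\eta_\lambda,h)=\int h\,d(\hat\mu-\rho),\qquad h\in\mathcal H.\tag{2.3}$$

Equivalently, $\hat\mu-\rho$ annihilates $\mathcal N$ and $\lambda\hat\eta_\lambda-R(\hat\mu-\rho)\in\mathcal N$. Taking $h=1$ shows that $\hat\mu$ is a probability measure, which is also true for the minimizer in $\mathcal H^*$.

### 2.3. Densities with given marginals

The next lemma provides examples in which $\rho$ is exactly the product of the true marginals.

**Lemma 1.** *Let $\rho$ be a product density. Let $\chi\in C^\infty(\mathcal X)$ satisfy $0\le\chi\le1$ and $E_\rho(\chi\mid x_j)\le\delta<1/(4d-2)$ for all $j$. There is a density $p$ with the marginals of $\rho$, with $p/\rho\in C^\infty$, and with zero set $\{\chi=1\}$.*

**Proof.** Let $\Pi f=\sum_jE_\rho(f\mid x_j)-(d-1)E_\rho f$. On continuous additive functions, the map $g\mapsto\Pi(\chi g)$ has sup norm less than $1/2$. Hence $g=1+\Pi(\chi g)$ has a solution $g=\sum_jg_j(x_j)$ with $\|g-1\|_\infty<1$. Take $p=(1-\chi)g\rho$. As $\Pi\{(1-\chi)g\}=1$, we have $E_\rho\{(1-\chi)g\mid x_j\}=1$, which gives the marginals. Solving this last equation for $g_j$ shows that $g_j$ is smooth. ∎

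## 3. Asymptotic Behavior

### 3.1. Flat supports

Call a closed set $S$ *flat* if there are a probability measure $\mu$ on $S$ and a function $u\in\mathcal H$ such that

$$J(u,h)=\int h\,d(\mu-\rho)\ \text{ for all }h\in\mathcal H,\qquad u=0\ \text{ on }S.\tag{3.1}$$

The whole cube is flat, with $\mu=\rho$ and $u=0$. Flatness of the support is necessary for consistency.

**Theorem 1.** *Suppose the support $S$ of $p$ is not flat. There is $c>0$ such that $\mathrm{TV}(p,\hat p_\lambda)\ge c$ for every finite sample in $S$ and every $\lambda>0$ for which the estimate exists. The bound remains valid if $\rho$ is replaced by any density within $L_1$ distance $c$ of it.*

**Proof.** Otherwise there are samples, parameters $\lambda_k$, and densities $\rho_k$ such that $\rho_k\to\rho$ and $\hat p_k\to p$ in $L_1$. Write $\hat p_k=e^{f_k}\rho_k$, with $f_k-\hat\eta_k$ constant. Along a subsequence, $f_k\to\log(p/\rho)$ almost everywhere, $\hat\mu_k$ converges weakly to a probability measure $\mu$ on $S$, and $\lambda_k$ converges in $[0,\infty]$. Note that a sequence in $\mathcal N$ with finite limits on a set of positive measure converges uniformly.

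If $\lim\lambda_k>0$, apply this to $f_k-\lambda_k^{-1}R(\hat\mu_k-\rho_k)$. It follows that $f_k$ is uniformly bounded. Then $p>0$ almost everywhere, and $S=\mathcal X$ is flat.

If $\lambda_k\to0$, apply it to $\lambda_kf_k-R(\hat\mu_k-\rho_k)$. It follows that $\lambda_kf_k$ converges uniformly to some $u\in R(\mu-\rho)+\mathcal N$. This $u$ vanishes almost everywhere on $\{p>0\}$, hence on $S$. Since $\mu-\rho$ annihilates $\mathcal N$, (3.1) holds, again a contradiction. ∎

### 3.2. The obstacle problem

For small $\lambda$ the estimate is governed by the problem

$$\text{minimize }\ \mathcal E(u)=\int u\rho+\frac12J(u)\ \text{ over }u\in\mathcal H\text{ with }u\ge0\text{ on }S.\tag{3.2}$$

Given $\rho$, it involves $p$ only through its support. Problems of this type are classical for elastic plates; see Caffarelli and Friedman (1979).

**Lemma 2.** *Under A.2, the solutions of (3.2) form a nonempty compact set $\mathcal U\subset C(\mathcal X)$, and they have a common zero $a\in S$. If $S$ is not flat, then $c_0=\min_{u\in\mathcal U}\max_Su>0$.*

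**Proof.** By (2.2), the feasible functions with $\mathcal E(u)\le0$ form a bounded set. This gives existence and compactness. All solutions have the same component in $\mathcal H_J$, by strict convexity, so $L(h)=J(u,h)+\int h\rho$ does not depend on $u\in\mathcal U$.

Optimality gives $L(u)=0$, and $L(h)\ge0$ whenever $h\ge0$ on $S$. Also $L(1)=1$. By the Hahn-Banach and Riesz theorems, $L$ is integration against a probability measure $\mu$ on $S$. Every solution vanishes on the support of $\mu$, and a solution vanishing on all of $S$ would satisfy (3.1). ∎

**Lemma 3.** *Let $S$ satisfy A.2. Let $Q_k$ be empirical measures on $S$ with $\liminf Q_k(O)>0$ for every open $O$ meeting $S$, and let $\rho_k\to\rho$ in $L_1$ be densities. Let $\eta_k$ minimize (1.2), formed with $Q_k,\rho_k,\lambda_k$, in $\mathcal H$ or in $\mathcal H^*$, and let $\hat p_k$ be the density estimate.*

(i) $\|\eta_k\|=O(1+1/\lambda_k)$.

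(ii) *If $\lambda_k\to0$, every uniform limit point of $\lambda_k\eta_k$ agrees on $S$ with a member of $\mathcal U$. For minimizers in $\mathcal H$ it belongs to $\mathcal U$.*

(iii) *If $S$ is not flat, there is an open neighborhood $O$ of $a$, not depending on the sequences, such that $\lambda_k\to0$ implies $\hat p_k(O)\le e^{-c_0/(2\lambda_k)}$ for large $k$.*

**Proof.** We have $\int e^{-\eta_k}dQ_k=1$, so comparison with $\eta=0$ gives $\int\eta_k\rho_k+\lambda_kJ(\eta_k)/2\le0$. In particular $J(\eta_k)\le C\|\eta_k\|/\lambda_k$. If (i) failed, (2.2) would apply to a subsequence. Its first alternative contradicts $\int\eta_k\rho_k\le0$, and its second contradicts $\int e^{-\eta_k}dQ_k=1$.

For (ii), $u_k=\lambda_k\eta_k$ is bounded in $\mathcal H$ and minimizes

$$\lambda_k\int e^{-u/\lambda_k}dQ_k+\int u\rho_k+\frac12J(u).$$

A limit point $u$ is nonnegative on $S$, since $\int e^{-u_k/\lambda_k}dQ_k=1$. For a feasible $h$ the first term is at most $\lambda_k$. Weak lower semicontinuity then gives $\mathcal E(u)\le\mathcal E(h)$, which settles the case of $\mathcal H$.

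For $\mathcal H^*$, let $\mathcal H_S$ be the sum of $\mathcal N$ and the closed span of $\{R(x,\cdot):x\in S\}$. A feasible $h\in\mathcal H_S$ is a norm limit of members of the spaces $\mathcal H^*$, and these can be made feasible by adding constants that tend to zero. So $u$ solves (3.2) within $\mathcal H_S$. The orthogonal complement of $\mathcal H_S$ consists of the functions in $\mathcal H_J$ that vanish on $S$, and $\mathcal E$ is additive over the two subspaces. Hence the solutions within $\mathcal H_S$ are the members of $\mathcal U$ minus one fixed function that vanishes on $S$.

For (iii), the possible limit points lie in a compact family of functions vanishing at $a$. Choose $O$ so that all of them are less than $c_0/3$ on $O$. Each has maximum at least $c_0$, so $\liminf\lambda_k\log\int e^{\eta_k}\rho_k\ge c_0$, and the bound follows. ∎

Reduction to the partition $\{O,O^c\}$ gives

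$$\mathrm{KL}(p,q)\ge p(O)\log\{1/q(O)\}-\log2.\tag{3.3}$$

Since $p(O)>0$, Lemma 3 and the strong law establish the following.

**Theorem 2.** *Suppose the support of $p$ satisfies A.2 and is not flat. Let (1.2) be minimized in $\mathcal H$ or $\mathcal H^*$, using $\rho$ or estimates that converge to $\rho$ in $L_1$ almost surely. Then, almost surely, every sequence $\lambda_n\to0$ has*

$$\liminf_n\lambda_n\,\mathrm{KL}(p,\hat p_{\lambda_n})>0.$$

## 4. Smoothing Parameter Selection

With $w_i=e^{-\hat\eta_\lambda(X_i)}$ and a fixed $\alpha>0$, the cross-validation score (3.4) of Gu, Jeon and Lin (2013) is

$$V(\lambda)=1+\int\hat\eta_\lambda\rho+\frac\alpha n\sum_{i=1}^nw_i\{e^{a_i/(1-a_i)}-1\},\qquad a_i=\sup_g\frac{n^{-1}w_ig^2(X_i)}{n^{-1}\sum_jw_jg^2(X_j)+\lambda J(g)}.$$

Here $g$ ranges over the fitting space with the constant term removed, and the supremum is the variational form of their matrix expression for $a_i$. Let $\hat\lambda$ minimize $V$ over $\Lambda_n$, where $\Lambda_1\subset\Lambda_2\subset\cdots$ are compact subsets of $(0,\infty)$ whose union accumulates at zero.

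**Theorem 3.** *Under the conditions of Theorem 2, $\hat\lambda\to0$ and $\mathrm{KL}(p,\hat p_{\hat\lambda})\to\infty$ almost surely.*

**Proof.** Fix a sample path to which Lemma 3 applies. By part (i), $\|\hat\eta_\lambda\|_\infty\le C(1+1/\lambda)$ for all $\lambda$ and all large $n$. The last term of $V$ is nonnegative, so

$$V(\lambda)\ge-C(1+1/\lambda_1)\qquad\text{for all }\lambda\ge\lambda_1.\tag{4.1}$$

For fixed $\lambda$, the $w_i$ are bounded away from zero and infinity. Splitting $g$ into its components in $\mathcal N$ and $\mathcal H_J$ gives $\|g\|_\infty^2\le C'\{\int g^2dP_n+J(g)\}$ for large $n$. Hence $\max_ia_i=O(1/n)$, and the last term of $V$ tends to zero.

By Lemma 2, zero does not solve (3.2), either in $\mathcal H$ or in $\mathcal H_S$. So the relevant space contains a feasible $h$ with $\mathcal E(h)=-c<0$. Evaluating (1.2) at $h/\lambda$, or at its feasible approximations in $\mathcal H^*$, gives $\limsup_nV(\lambda)\le1-c/\lambda$. For any $\lambda_1$, this is below the bound (4.1) once $\lambda\in\bigcup_n\Lambda_n$ is small enough. Thus $\hat\lambda\to0$, and Theorem 2 applies. ∎

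## 5. Tensor-Product Cubic Splines

In this section $d\ge2$, the kernel is (2.1), and $\rho$ is uniform. Let $m$ be the $(x_1,x_2)$ marginal of a probability measure $\mu$, and put

$$w(x_1,x_2)=\int R_1(x_1,y_1)R_1(x_2,y_2)\,m(dy),\qquad v=Dw,\qquad D=\partial_1^2\partial_2^2.\tag{5.1}$$

Identify $0$ with $1$, and let $\ell$ be Lebesgue measure on the resulting circle. The function $\Gamma(s,t)=\partial_s^2R_1(s,t)=k_2(t)-k_2(|s-t|)$ is continuous on the torus, and $\partial_s^2\Gamma(\cdot,t)=\delta_t-\ell$. So $v$ is continuous on the torus and, as a distribution there,

$$Dv=\sigma,\qquad\sigma=m-m_1\otimes\ell-\ell\otimes m_2+\ell\otimes\ell,\tag{5.2}$$

where $m_1,m_2$ are the marginals of $m$. Also, $R_1(s,\cdot)$ is continuous on the circle with integral zero, so $\sigma=0$ implies $w=0$.

The proofs test (5.2) against $v$ itself, in the manner of Rellich's identities.

**Lemma 4.** *Let $f$ be continuous on the torus, with $Df$ a finite signed measure. If $\int f\,d(Df)=0$, then $Df=0$.*

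**Proof.** The Fejér means of $f$ converge uniformly. Integrating them against $Df$ and using monotone convergence, we get $\int f\,d(Df)=(2\pi)^4\sum_{j,l}j^2l^2|\hat f_{jl}|^2$. ∎

### 5.1. Arbitrary holes

**Theorem 4.** *Let $p$ be continuous and positive on the one-dimensional edges of $\mathcal X$. Suppose one of its bivariate marginals vanishes on a nonempty open set. For the pairwise cubic spline with uniform $\rho$, the support of $p$ satisfies A.2 and is not flat. Hence Theorems 1–3 apply.*

**Proof.** The support $S$ contains the vertices, so A.2 holds. Suppose (3.1) holds. Then $u\in R(\mu-\rho)+\mathcal N$, so its derivatives of order at most two in each variable are continuous. They vanish on the open set $\{p>0\}$, and therefore on $S$.

By (2.1), $Du=\theta_{12}v$, so $\int v\,dm=0$. Moreover,

$$\theta_{12}\int_0^1v(x_1,x_2)\,dx_1=\partial_1\partial_2^2u(1,x_2,0,\dots,0)-\partial_1\partial_2^2u(0,x_2,0,\dots,0)=0,$$

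as both points lie on edges. Likewise $\int_0^1v\,dx_2=0$. Thus each of the four terms of $\sigma$ annihilates $v$. By Lemma 4, $\sigma=0$, and so $w=0$.

The same holds for every pair of coordinates, so the last sum in (2.1) contributes nothing to $u$. It follows that $\partial_j^2u$ is affine in the variables other than $x_j$. It vanishes on all edges parallel to the $j$th axis, hence everywhere. So $u$ is multilinear and vanishes at the vertices, which means $u=0$.

Now (3.1) says that $\mu$ and $\rho$ agree on $\mathcal H$, so all bivariate marginals of $\mu$ are uniform. This is impossible for a measure on $S$. ∎

### 5.2. Arbitrary term weights

The constant in Theorem 1 depends on $\theta$. With suitably placed holes, tuning $\theta$ does not help either.

**Theorem 5.** *There are $c>0$ and a $C^\infty$ density $p$, with uniform marginals and depending only on $(x_1,x_2)$, with the following property. The pairwise cubic spline estimate, whenever it exists, has $\mathrm{TV}(p,\hat p_{\lambda,\theta})\ge c$ for every finite sample in the support of $p$, all positive $\lambda$ and $\theta$, and every reference density within $L_1$ distance $c$ of the uniform.*

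**Proof.** Put $A=[0,.02]\cup[.98,1]$ and $B=[.49,.51]$, and let

$$K_0=\{x\in[.01,.99]^2:|x_1-x_2|\le.01\},\qquad K_1=A\times B,\qquad K_2=B\times A.$$

These are disjoint compact subsets of the torus. Each horizontal or vertical section of their union has length at most $.06$. Lemma 1, with $d=2$, gives a smooth density with uniform marginals that vanishes exactly on this union. Let $U$ be the complement of the union in the square.

Suppose the assertion fails. Take sequences as in the proof of Theorem 1, with $\theta$ now varying. Then $f_k\to\log p$ almost everywhere and $\hat\mu_k\to\mu$. By (2.3),

$$f_k=t_kw_k+b_k,\qquad t_k=\theta_{12,k}/\lambda_k,$$

where $w_k$ converges uniformly to the $w$ of (5.1), and $b_k$ is the sum of a function affine in $x_1$ and a function affine in $x_2$. Fix the other coordinates. On a $3\times3$ grid in $(x_1,x_2)$, the product of the two second divided differences annihilates $b_k$. For almost every such grid, $f_k\to\log p$ at all nine points.

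A grid close to $\{.3,.6,.65\}\times\{.3,.8,.85\}$ has exactly one point where $\log p=-\infty$. The divided difference of $f_k$ on it diverges, so $t_k\to\infty$. Dividing by $t_k$, we find that the divided difference of $w$ vanishes on almost every grid in $U$, and by continuity on every such grid.

Let the three abscissas coalesce. For each $x_1$, the function $\partial_1^2w(x_1,\cdot)$ then agrees with a single affine function on the whole section of $U$. The same holds with the variables interchanged. Consequently $v=0$ on $\bar U$, which carries $m$. Also, $v$ integrates to zero along any horizontal or vertical segment of the square with both ends in $U$.

Put $v_i=v1_{K_i}$. This function is continuous on the torus, $Dv_i$ is the restriction of $\sigma$ to $K_i$, and $\int v_i\,dm=0$.

All horizontal and vertical integrals of $v_0$ vanish, so $\int v_0\,d\sigma=0$. By Lemma 4, $\sigma=0$ on $K_0$. As $m=0$ in the interior of $K_0$, we have there

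$$m_1\otimes\ell+\ell\otimes m_2=\ell\otimes\ell.\tag{5.3}$$

On an open rectangle, (5.3) forces $m_1=\beta\ell$ and $m_2=(1-\beta)\ell$ on the respective sides, for some constant $\beta$. By connectedness, a single $\beta$ serves on all of $(.01,.99)$.

The vertical integrals of $v_1$ vanish, and $m_2$ is a multiple of $\ell$ on $B$. So $\int v_1\,d\sigma=0$ as well, and (5.3) holds in the interior of $K_1$ on the torus. This interior crosses the line $x_1=0$. Hence $m_1=\beta\ell$ on the entire circle, and $\beta=1$. The same argument for $K_2$ gives $1-\beta=1$, a contradiction. ∎

## 6. General Penalties

We now ask whether some other penalty makes every support flat.

### 6.1. Negative weights

For a kernel $K$ and a finite set $T$, let $K_T$ be the kernel matrix on $T$.

**Lemma 5.** *Let $Q$ be a closed cube of dimension at least two. Let $K$ be a continuous kernel on $Q$ whose reproducing kernel Hilbert space is dense in $C(Q)$. Then $e_T=K_T^{-1}\mathbf 1$ has a negative entry for some finite $T\subset Q$.*

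Step 1 below adapts the classical passage from the equilibrium principle to the maximum principle in potential theory; see Ninomiya (1957).

**Proof.** Density makes every $K_T$ nonsingular. Shrink $Q$ so that $K>0$, and suppose $e_T\ge0$ for all $T$. For $x\notin T$, the entry of $e_{T\cup\{x\}}$ at $x$ equals $1-\sum_{y\in T}K(x,y)e_T(y)$ divided by a positive Schur complement. Therefore

$$\sum_{y\in T}K(x,y)e_T(y)\le1\qquad\text{for all }x\in Q.\tag{6.1}$$

Taking $T=\{y\}$ shows that $g(x,y)=K(y,y)-K(x,y)\ge0$.

*Step 1: a Markov chain.* Let $G\subset Q$ be finite and $x\in G$. Choose $\pi(x,z)\ge0$, $z\in G\setminus\{x\}$, to minimize the Hilbert norm of $K(x,\cdot)-\sum_z\pi(x,z)K(z,\cdot)$. The optimality conditions are

$$\sum_z\pi(x,z)K(z,y)\ge K(x,y),\qquad y\in G\setminus\{x\},\tag{6.2}$$

with equality on $T=\{y:\pi(x,y)>0\}$. Multiplying these equalities by $e_T(y)$ and summing, we get $\sum_z\pi(x,z)\le1$ from (6.1).

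Send the remaining mass to an absorbing state $\dagger$, and set $K(\dagger,\cdot)=0$. This defines a Markov chain $\xi_t$ that changes state at each step before absorption. By (6.2), for each $y\in G$ the process $K(\xi_t,y)$ is a bounded nonnegative submartingale until the chain hits $y$.

*Step 2: planar coordinates.* By density, there are a finite set $Y$ and linear combinations $F_1,F_2$ of the $K(\cdot,y)$, $y\in Y$, that are uniformly close to $x_1,x_2$. By Brouwer's fixed point theorem, the image of $F=(F_1,F_2)$ then contains a square.

For $y\in Y$, let $A_y=\{x:g(y,x)=0\}$, a closed set containing $y$. We claim that $F(A_y)$ has area zero. Take distinct $x,x'\in A_y$, and write $e_{\{x,x'\}}=(e,e')$. Evaluating (6.1) at $y$ gives

$$eK(x,x)+e'K(x',x')\le1=eK(x,x)+e'K(x,x').$$

So $e'g(x,x')=0$, and symmetrically $e\,g(x',x)=0$. As $(e,e')\ne0$, it follows that $K(x,x')=\min\{K(x,x),K(x',x')\}$.

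If points $x^1,x^2,\dots$ of $A_y$ are ordered by $K(x^i,x^i)$, the increments $K(x^{i+1},\cdot)-K(x^i,\cdot)$ are therefore orthogonal, with squared norms summing to at most $\max K$. By the Cauchy-Schwarz inequality, $\sum_i|F(x^{i+1})-F(x^i)|$ is bounded by a constant. An $h$-separated subset of $F(A_y)$ thus has $O(1/h)$ points, which proves the claim.

Every point outside $\bigcup_yA_y$ has a compact neighborhood $W$ such that

$$\gamma=\min\{g(y,x):x\in W,\ y\in Y\cup\{\dagger\}\}>0,\qquad\max_{W\times W}g\le\gamma/2.$$

Countably many of these neighborhoods cover the complement of $\bigcup_yA_y$. Fix one for which $F(W)$ has area $b>0$.

*Step 3: two bounds on the lifetime.* For $h>0$, choose $N\ge b/(4h^2)$ points of $W$ whose images under $F$ are $h$-separated. Let $G$ consist of these points and $Y$. Start the chain at one of the $N$ points, and let $\tau$ be the hitting time of $Y\cup\{\dagger\}$.

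A submartingale $M_t$ with values in $[0,B]$ has $E\sum_t(M_{t+1}-M_t)^2\le B^2$, because $EM_t(M_{t+1}-M_t)\ge0$. Apply this to $K(\xi_{t\wedge\tau},y)$ for $y\in Y$. Each step before the last moves $F$ by at least $h$, so

$$h^2E(\tau-1)\le C,\tag{6.3}$$

where $C$ does not depend on $h$. In particular $\tau$ is finite.

Let $x,x'$ be two of the $N$ points. Optional stopping for the nonnegative supermartingale $g(\xi_t,x')$ shows that, from $x$, the chain misses $x'$ before time $\tau$ with probability at most $g(x,x')/\gamma$. Each of the $N$ points is therefore visited with probability at least $1/2$.

Given $\epsilon\in(0,1/2)$, partition $W$ into $L$ cells such that $g\le\epsilon\gamma$ for pairs in the same cell. The number $L$ does not depend on $h$. All but at most $L$ of the points share a cell with another point. From such a point, the chain reaches the other one and returns before time $\tau$ with probability at least $1-2\epsilon$. Once reached, the point is thus visited at least $1/(2\epsilon)$ times on average. Hence

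$$E\tau\ge(N-L)/(4\epsilon).$$

Letting $h\to0$ in (6.3) gives $b/(16\epsilon)\le C$, which is false for small $\epsilon$. ∎

### 6.2. Dimensions two and higher

**Theorem 6.** *Let $d\ge2$, and let the penalty be universal.*

(i) *For each $\epsilon\in(0,1)$ there is a $C^\infty$ density $p$ such that, almost surely, the estimate exists for large $n$ and*

$$\liminf_n\ \inf_{\lambda>0}\ \mathrm{TV}(p,\hat p_\lambda)\ge1-\epsilon.$$

(ii) *If $\rho$ is a product density and $\mathcal H\supset C^\infty(\mathcal X)$, there is a density $p$ with the marginals of $\rho$, and with $p/\rho\in C^\infty$, to which Theorems 1–3 apply.*

**Proof.** Choose a closed set $S_0$ satisfying A.2. For (i) take it finite, and for (ii) take the complement of a small open cube in the interior of $\mathcal X$. In both cases $\mathcal H_0=\{f\in\mathcal H:f=0\text{ on }S_0\}$ is dense in the continuous functions vanishing on $S_0$.

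No nonzero member of $\mathcal N$ vanishes on $S_0$, so $J^{1/2}$ is an equivalent norm on $\mathcal H_0$. Its reproducing kernel $K^0$ is continuous. The function $\psi=K^0\rho$ represents integration against $\rho$ on $\mathcal H_0$, so it is not identically zero.

Let $T$ be finite and disjoint from $S_0$. If $S_0\cup T$ is flat, take $h=K^0(x,\cdot)$ in (3.1), for $x\in T$. This gives $\sum_{y\in T}K^0(x,y)\mu\{y\}=\psi(x)$, and so

$$(K^0_T)^{-1}\psi|_T\ge0.\tag{6.4}$$

If $\psi$ is negative somewhere, a singleton violates (6.4). Otherwise choose a cube $Q$ on which $\psi>0$, and apply Lemma 5 to $K(x,y)=K^0(x,y)/\{\psi(x)\psi(y)\}$. Since $K_T^{-1}\mathbf 1=\mathrm{diag}(\psi|_T)(K_T^0)^{-1}\psi|_T$, some $T$ again violates (6.4). Thus $S_1=S_0\cup T$ is not flat.

The closed $\delta$-neighborhood $S$ of $S_1$ is not flat for small $\delta$. Indeed, suppose there were pairs $(\mu_\delta,u_\delta)$ as in (3.1) with $\delta\to0$. Along a subsequence, $\mu_\delta$ would converge weakly to a measure on $S_1$. The null space components of $u_\delta$ would converge too, because $u_\delta=0$ on $S_0$. The limit pair would make $S_1$ flat.

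For (ii), Lemma 1 now gives a density that is positive exactly on the open $\delta$-neighborhood of $S_1$, and so has support $S$.

For (i), let $p_0$ be a smooth density with support $S$, and take $a$ from Lemma 2. Let $B_k$ be the ball of radius $1/k$ about $a$, and let $q_k$ be a smooth density supported in $S\cap B_k$. Put $p_k=(1-\epsilon/2)q_k+(\epsilon/2)p_0$.

Suppose the assertion fails for every $p_k$. Then there are empirical measures $Q_k$ on $S$, within Prokhorov distance $1/k$ of $p_k$, and parameters $\lambda_k$ such that $\mathrm{TV}(p_k,\hat p_k)<1-\epsilon$. It follows that $\hat p_k(B_k)\ge\epsilon/2$. If a subsequence of $\lambda_k$ is bounded away from zero, this contradicts Lemma 3(i). If $\lambda_k\to0$, it contradicts Lemma 3(iii). ∎

### 6.3. Dimension one

The restriction $d\ge2$ cannot be removed.

**Proposition 1.** *Let $d=1$, $\rho=1$, and $J(\eta)=\int(\eta')^2$. For every continuous $p$, $\inf_\lambda\mathrm{TV}(p,\hat p_\lambda)\to0$ almost surely.*

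**Proof.** Fix $\lambda$. By Lemma 3(i), $\hat\eta_\lambda$ is bounded in $\mathcal H$, and its limit points minimize the population criterion. So it converges uniformly to the unique population minimizer $\eta$, which satisfies $pe^{-\eta}=1-\lambda\eta''$ and $\eta'(0)=\eta'(1)=0$. Multiplying by $e^\eta$ and integrating gives $\int e^\eta=1-\lambda\int e^\eta(\eta')^2\le1$.

Given $\epsilon>0$, take a smooth $\zeta$ with compact support in $\{p>0\}\cap(0,1)$, such that $s=\zeta^2$ is less than $p$ on that support and $\int s>1-\epsilon$. The function $s(\log s)''=2\{\zeta\zeta''-(\zeta')^2\}$ is bounded. For small $\lambda$, therefore, $1-\lambda(\log s)''\le p/s$ on $\{s>0\}$.

At a maximum of $se^{-\eta}$ we have $(\log s)''\le\eta''$, and hence $pe^{-\eta}\le p/s$. So $s\le e^\eta$ everywhere. Both $p$ and $e^\eta/\int e^\eta$ dominate $s$, and their total variation distance is less than $\epsilon$. ∎

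## 7. Examples

Throughout this section $\rho$ is uniform.

### 7.1. An explicit limit

Let $d=1$ and $J(\eta)=\int(\eta'')^2$. Let $S$ be the complement of $(\frac12-h,\frac12+h)$, with $h\le1/5$. Put $L=\kappa h$, where $\kappa\approx1.064$ solves $\kappa^3+6\kappa^2=8$. With $s=|x-\frac12|$, define

$$24\,u(x)=\begin{cases}(s^2-h^2)(5h^2-3L^2-s^2),&s\le h,\\ (h+L-s)^3(s-h),&h\le s\le h+L,\\ 0,&s\ge h+L.\end{cases}$$

This function is $C^2$, and $u''''+1$ is a probability measure on $S\cap\{u=0\}$. So $u$ solves (3.2). It is the only solution, since any other differs from it by a linear function vanishing on the support of that measure.

By Lemma 3, for any density with support $S$ and any $\lambda_n\to0$, the estimate concentrates at the two points $\frac12\pm(h+L/4)$.

### 7.2. Positive densities and isolated zeros

Let $p$ and $c$ be as in Theorem 5, and put $p_\epsilon=(1-\epsilon)p+\epsilon$. These densities have uniform marginals, derivatives bounded uniformly in $\epsilon$, and $\log p_\epsilon\in\mathcal H$. A sample from $p_\epsilon$ lies in the support of $p$ with probability at least $1-n\epsilon$, which gives the following.

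**Corollary 1.** *Under $p_\epsilon$, with probability at least $1-n\epsilon$, every pairwise cubic spline estimate has $\mathrm{TV}(p_\epsilon,\hat p_{\lambda,\theta})\ge c-\epsilon$, whatever $\lambda$ and $\theta$ are.*

On this family, then, the known rates cannot take effect until $n$ is of order $1/\min p_\epsilon$. The next construction follows the pattern of slow rate theorems such as that of Devroye (1983).

**Corollary 2.** *Take the cubic spline with $d=2$ and fixed $\theta$, and let $r_n\to0$. There is a $C^\infty$ density $p$ with uniform marginals, positive except at one point, such that almost surely*

$$\limsup_n\mathrm{KL}(p,\hat p_{\hat\lambda})=\infty,\qquad\inf_\lambda\mathrm{TV}(p,\hat p_\lambda)\ge r_n\ \text{ infinitely often}.$$

**Proof.** Let $B_k$ be small closed discs shrinking to the center of the square. By Lemma 1, there are smooth densities $p_k$ with uniform marginals and zero sets $B_k$. Define $q_1=p_1$ and $q_{k+1}=(1-\epsilon_k)q_k+\epsilon_kp_{k+1}$, so that $q_k$ has zero set $B_k$.

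Given $q_k$, Theorems 1 and 4 supply a constant $c_k$, and Lemma 3 supplies a set $O_k$. By Theorem 3 and Lemma 3(iii), we can choose $n_k>n_{k-1}$ such that $r_{n_k}\le c_k/2$ and such that, for a sample of size $n_k$ from $q_k$, the estimate exists and

$$q_k(O_k)\log\{1/\hat p_{\hat\lambda}(O_k)\}\ge k$$

with probability at least $1-2^{-k}$. Then restrict the later weights by $\sum_{j\ge k}\epsilon_j\le\min(c_k/2,\,2^{-k}/n_k)$. Take them also small enough that $q_k$ converges in $C^\infty$, to $p$ say.

We have $p\ge q_k/2$ and $\mathrm{TV}(p,q_k)\le c_k/2$. The laws of $n_k$ observations from $p$ and from $q_k$ are within $2^{-k}$ in total variation. The Borel-Cantelli lemma and (3.3) give both assertions. ∎

### 7.3. Squared error projection

For uniform $\rho$, the squared error projection of Gu, Jeon and Lin (2013) onto the model without a given interaction simply deletes that ANOVA term. The strength of the interaction is then $\mathrm{Var}_\rho(\hat\eta_{jl})/\mathrm{Var}_\rho(\hat\eta)$, and weak terms are removed.

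**Corollary 3.** *Let $p=p_{12}(x_1,x_2)p_{34}(x_3,x_4)$, where $p_{12}$ satisfies the conditions of Theorem 4 and $p_{34}$ is continuous and positive. For the pairwise cubic spline with fixed $\theta$ and any $\lambda_n\to0$, including $\hat\lambda$, the strength of the $(3,4)$ interaction tends to zero almost surely.*

**Proof.** Let $u\in\mathcal U$, and put $\bar u=\int u\,dx_3dx_4$. This function is feasible and has the same integral as $u$. Its penalty is smaller unless $u-\bar u\in\mathcal N$. Hence $u-\bar u\in\mathcal N$ and $\bar u\in\mathcal U$.

By Lemma 2, $u(a_1,a_2,\cdot,\cdot)$ is nonnegative with mean zero, so it vanishes. Thus $u$ has no term $k_1(x_3)k_1(x_4)$, and its $(3,4)$ interaction is zero. As $u$ is not constant, the result follows from Lemma 3(ii). ∎

A small hole in one pair of variables therefore hides arbitrarily strong dependence in another pair.

### 7.4. Comparison with penalized likelihood

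The bounds above reflect the criterion and not the difficulty of the estimation problem. Write $p_f=e^f/\int e^f$.

**Proposition 2.** *Let $\tilde p$ be the estimate from (1.1) with $\lambda=n^{-1/2}$. Uniformly over densities bounded by a given constant,*

$$\mathrm{KL}(p,\tilde p)\le3\inf_{f\in\mathcal H}\{\mathrm{KL}(p,p_f)+\lambda J(f)/2\}+O_p(n^{-1/2}).$$

**Proof.** Let $|f|$ be the norm of $f$ modulo constants. By compactness, $\max\phi-\int\phi p\ge2c$ for some $c>0$, uniformly over the densities and over $\phi\in\mathcal N$ with $|\phi|=1$. Hence $\log\int e^\phi-\int\phi p\ge c|\phi|-C$ on $\mathcal N$. As $\int p\log p\ge0$, it follows that

$$|f|\le C\{1+J^{1/2}(f)+\mathrm{KL}(p,p_f)\}.$$

Also $|\int f\,d(P_n-p)|\le\delta_n|f|$ for all $f$, where $E\delta_n^2=O(1/n)$.

Put $G(f)=\mathrm{KL}(p,p_f)+\lambda J(f)/2$. Up to a constant, (1.1) equals $G(f)-\int f\,d(P_n-p)$. When $C\delta_n\le1/2$, the last term is at most $G(f)/2+C\delta_n+C^2\delta_n^2/\lambda$ in absolute value. Existence of the minimizer and the stated bound follow. ∎

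Approximating $\log(p+\epsilon)$ uniformly shows that $\tilde p$ is consistent for every continuous $p$ when the penalty is universal. This covers the densities of Theorem 6. For those of Theorem 5 and Corollaries 1 and 2, the choice $f=\log(p+\epsilon)$ has $\mathrm{KL}(p,p_f)\le\epsilon$ and $J(f)=O(\epsilon^{-8})$. This gives the crude but polynomial rate $O_p(n^{-1/18})$, uniformly over the family in Corollary 1.

## 8. Summary and Discussion

Positivity of the density is essential to the theory of (1.2) in a way that it is not for (1.1). None of our results contradicts the rates of Gu, Jeon and Lin (2013), which concern a fixed positive density. They show that those rates cannot be extended to all smooth densities, or made uniform over positive densities with bounded derivatives. In dimension two or more, no other fixed universal kernel restores consistency for all smooth densities.

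A natural modification of the criterion is also ruled out. Any polynomial $g$ would reduce $\int g(\eta)\rho$ to univariate integrals, so one might pair it with a differentiable loss $l(\eta(X_i))$. For $e^sl(t)+g(t)$ to be uniquely minimized at $t=s$ for every $s$, one needs $l'=-e^{-t}g'$ with $g$ increasing, so that $g$ has odd degree $k$. A universal $\mathcal H$ contains an $h$ that vanishes at the data and has $\int h^k\rho<0$. If $k\ge3$, the penalized criterion is unbounded below along the multiples of $h$. Only $k=1$ remains, and that is (1.2).

Several questions are left open. Our constants come from compactness and are not explicit, and the dimension is fixed. Theorem 4 does not cover holes that meet the edges of the cube, or a nonuniform $\rho$. For the computational space $\mathcal H^*$ we have treated only fixed term weights. Finally, Theorem 6 concerns one kernel at a time, and does not exclude a remedy in which the shape of the kernel changes with $n$.
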